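# Local Metric Learning and the Curse of Dimensionality in Kernel Regression with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a learned local metric can reduce the number of samples that Nadaraya-Watson (NW) regression needs in high dimension. The inputs are standard Gaussian in $\mathbb R^D$, and the target is any 1-Lipschitz function bounded by one. The metric may depend on the query and on the target, but not on the samples being averaged. With Mahalanobis metrics, some target needs $e^{\Omega(D)}$ samples to reach a small constant mean square error (MSE). With general norms, the exponential barrier disappears. For fixed $\varepsilon$ and large $D$, the window kernel reaches MSE $\varepsilon$ on every target from $\exp(D^{1-\varepsilon^2/50})$ samples, using a norm learned from polynomially many additional samples. This gain cannot be uniform in the accuracy: for every $\alpha<1$ there is an accuracy at which some target needs more than $\exp(D^\alpha)$ samples under every local norm.

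## 1 Introduction

Given data $(x_i,y_i)\in\mathbb R^D\times\mathbb R$, the NW estimator [16, 21] predicts with a weighted average of the outputs. If each query $x$ has its own norm $\|\cdot\|_x$, the prediction is

$$\widehat y(x)=\frac{\sum_{i=1}^N K(\|x_i-x\|_x)\,y_i}{\sum_{i=1}^N K(\|x_i-x\|_x)}.\tag{1}$$

In high dimension, a Euclidean ball that holds any data is usually too large for the target to be nearly constant on it. Metric learning tries to repair this by changing the shape of the ball, either globally [22] or at each query [13].

Noh, Sugiyama, Kim, Park and Lee [17] gave this idea a precise basis. For jointly Gaussian $(x,y)$, they derived a local Mahalanobis metric that cancels the leading term of the bias. They argued that bias dominates the MSE when $D$ is large, and they observed improvements on non-Gaussian data. Their expansion is for small bandwidth at fixed $D$, and the target in their Gaussian model is linear. The question behind their work therefore remains: *can a local metric remove the exponential dependence on $D$ for general nonlinear targets?*

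The closest results we know concern restricted targets or restricted neighborhoods. A global bandwidth matrix adapts to multi-index targets [9]. Local Mahalanobis metrics give the fixed-dimension rate $N^{-4/(D+5)}$ for generic smooth targets, and intrinsic rates under a noisy manifold model [15]. The regime $N=e^{\Theta(D)}$ has been analyzed for isotropic kernels and single-index targets [23]. Exponential lower bounds are known for honest trees with axis-aligned cells [19].

We answer the question for Gaussian inputs and all bounded Lipschitz targets, when the metric is independent of the averaged sample. For large $D$, the worst-case sample size needed for MSE $\varepsilon$ is as follows.

| Local metric | Accuracy | Sample size |
|---|---|---|
| Any Mahalanobis metric | a small absolute constant | more than $e^{cD}$ (Theorem 2) |
| Any norm | small enough, given $\alpha<1$ | more than $\exp(D^\alpha)$ (Theorem 3) |
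| A learned norm, with the window kernel | any fixed $\varepsilon\le1$ | at most $\exp(D^{1-\varepsilon^2/50})$ (Theorem 5) |

The lower bounds hold for every nonincreasing kernel, even if the metric is chosen with full knowledge of the target. The upper bound assumes no sparsity, index or manifold structure. So local metric learning can break the exponential curse, but it has to go beyond ellipsoids, and the best power of $D$ in the exponent tends to one as $\varepsilon\to0$. As in [17], our metric comes from a generative model fitted to the data globally.

Section 2 fixes the setting. Section 3 relates the bias to the balls of the metric and proves both lower bounds. Section 4 constructs the metric, and Section 5 concludes. Two longer derivations are in the Appendix.

## 2 Local Metrics in Kernel Methods

Let $\gamma$ be the standard Gaussian measure, and let $\gamma_B$ be $\gamma$ conditioned on a set $B$. Let $\mathcal F_D$ be the class of 1-Lipschitz functions $f:\mathbb R^D\to[-1,1]$. The data are i.i.d. with $x_i\sim\gamma$ and $y_i=f(x_i)+\xi_i$. The noise is independent of the inputs, centered, and of variance at most one.

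A *local metric* assigns a norm $\|\cdot\|_x$ to each query, with the bandwidth absorbed into the norm. It is *Mahalanobis* if $\|u\|_x^2=u^\top A(x)u$ with $A(x)\succ0$. A *kernel* is a nonincreasing function $K:[0,\infty)\to[0,\infty)$, and the *window kernel* is $\mathbf 1_{[0,1]}$. We read $0/0$ as $0$ in Eq. (1). The MSE is $\mathbb E(\widehat y(x)-f(x))^2$ for an independent query $x\sim\gamma$.

The metric may be random and may depend on $f$, but it must be independent of the sample in Eq. (1). This covers a metric computed from population parameters, as in the analysis of [17], or from a separate sample. Some such condition is needed. A matrix $A(x)$ that sees the sample could nearly vanish on $D-1$ chosen vectors $x_i-x$, and so select any neighbors it likes.

We write $|\cdot|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and $L^2$ norms. The letters $G$ and $Z$ denote independent standard Gaussian vectors. Limits are taken as $D\to\infty$. Constants may depend on parameters declared fixed, and $a\lesssim b$ means $a\le C(\log D)^Cb$. A quantity is *negligible* if it decays faster than every power of $D$.

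We use the following standard facts.

**(F1)** Marginals of log-concave functions are log-concave. If $\nu=e^{-V}$ and $\nabla^2V\succeq\kappa I$, then $\operatorname{Var}_\nu g\le\mathbb E_\nu|\nabla g|^2/\kappa$ and $\operatorname{Cov}(\nu)\preceq\mathbb E_\nu(\nabla^2V)^{-1}$. Every law $\mu$ then satisfies [4, 8]
$$\tfrac\kappa2W_2(\mu,\nu)^2\le \mathrm{KL}(\mu\|\nu)\le\tfrac1{2\kappa}\mathbb E_\mu\big|\nabla\log\tfrac{d\mu}{d\nu}\big|^2 .$$

**(F2)** For polynomials of fixed degree under $\gamma$ or on a sphere, the $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension [4, 7].

**(F3)** If $d_1\times d_2$ matrices $C_a$ satisfy $\sum C_aC_a^\top\preceq I$ and $\sum C_a^\top C_a\preceq I$, then $\mathbb P(\|\sum G_aC_a\|_{\rm op}>t)\le(d_1+d_2)e^{-t^2/2}$ [20].

**(F4)** A Lipschitz map from a subset of a Euclidean space to another extends with the same constant (Kirszbraun). If
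$$|g(u')-g(u)-\langle\nabla g(u),u'-u\rangle|\le M|u'-u|^2,\qquad|\nabla g(u')-\nabla g(u)|\le M|u'-u|$$
for all $u,u'\in\Omega$, then $(g,\nabla g)$ extends from $\Omega$ to the whole space with $\operatorname{Lip}(\nabla g)\le CM$, where $C$ is absolute (Wells; see [3]).

## 3 Bias of the Nadaraya-Watson Estimator in High Dimension

### 3.1 Bias and the Balls of the Metric

The next bound replaces the small-bandwidth expansion. It does not require the denominator of Eq. (1) to concentrate.

**Proposition** 1: *Fix a query $x$ and a norm, and let $0\le f\le M$. Suppose that $\mathbb E_{\gamma_B}f\le m$ for every ball $B$ centered at $x$ with $\gamma(B)\ge e^{-L}$. Then $\mathbb E\,\widehat y(x)\le m+MNe^{-L}$ for every kernel.*

**Proof**: By symmetry, $\mathbb E\,\widehat y(x)=\int f\omega\,d\gamma$, where
$$\omega(u)=N\,\mathbb E\frac{K(\|u-x\|_x)}{K(\|u-x\|_x)+\sum_{i\ge2}K(\|x_i-x\|_x)}.$$
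This is a nonincreasing function of $\|u-x\|_x$, with $0\le\omega\le N$ and $\int\omega\,d\gamma\le1$. Each set $B_t=\{\omega>t\}$ is a ball, possibly empty or of infinite radius. Hence $\int_{B_t}f\,d\gamma\le m\gamma(B_t)+Me^{-L}$. Integrate over $0\le t\le N$. ∎

### 3.2 Mahalanobis Metrics

**Theorem** 2: *There are absolute constants $c,\varepsilon_0>0$ such that, for all large $D$, some $f\in\mathcal F_D$ has MSE at least $\varepsilon_0$ for every local Mahalanobis metric, every kernel and every $N\le e^{cD}$.*

**Proof**: Split the coordinates into four blocks of sizes $n_j\in\{\lfloor D/4\rfloor,\lceil D/4\rceil\}$, with projections $P_j$. Let $\Delta(x)=\max_j\big||P_jx|-\sqrt{n_j}\big|$. We claim that, for absolute constants $a,b\in(0,1)$,

$$\gamma_B(\Delta\ge a)\ge b\quad\text{for every ellipsoid }B\text{ with }\gamma(B)\ge e^{-D/64}.\tag{2}$$

We use the classical fact that an ellipsoid has large round sections. Pair the eigenvectors of its matrix with the $i$-th largest and $i$-th smallest eigenvalues. In each resulting plane, choose a unit vector on which the quadratic form equals the median eigenvalue. These vectors span a space $W$ of dimension $\lfloor D/2\rfloor$ on which the form is $\lambda|w|^2$.

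Write a point as $z+w$ with $w\in W$ and $z\perp W$. Given $z$, membership in $B$ reads $\lambda|w|^2+\langle v(z),w\rangle\le t(z)$. Let $W'\subset W$ be a hyperplane orthogonal to $v(z)$, of dimension $d=\lfloor D/2\rfloor-1$. Write the component of $w$ in $W'$ as $Ru$ with $|u|=1$.

Membership in $B$ does not involve $u$. So under $\gamma_B$, the vector $u$ is uniform on its sphere given everything else. Also $\gamma(R^2\le d/2)\le e^{-d/16}$, and hence $\gamma_B(R^2>d/2)\ge1/2$.

Let $H_j$ be the compression of $P_j$ to $W'$. Some $j$ has $\operatorname{tr}H_j\ge d/4$, and the rank of $H_j$ is at most $n_j$. Therefore
$$\operatorname{Var}(u^\top H_ju)=\frac{2\big(\|H_j\|_F^2-(\operatorname{tr}H_j)^2/d\big)}{d(d+2)}\ge\frac{2(\operatorname{tr}H_j)^2}{d(d+2)}\Big(\frac1{n_j}-\frac1d\Big)\ge\frac cD .$$

As a function of $u$, the quantity $|P_j(z+w)|^2-n_j$ is $R^2u^\top H_ju$ plus an affine function. Even and odd parts are orthogonal, so its second moment is at least $cD$ when $R^2>d/2$. By (F2) and the Paley-Zygmund inequality, its absolute value exceeds $c\sqrt D$ with probability at least $c$. This proves Eq. (2).

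Take $f=\min\{a/2,(a-\Delta)_+\}$. Its mean on each ellipsoid in Eq. (2) is at most $(1-b)a/2$. It equals $a/2$ on $\{\Delta\le a/2\}$, whose measure is bounded below by the central limit theorem. For $N\le e^{D/128}$, Proposition 1 gives a bias of size at least $ab/4$ on that set. ∎

### 3.3 General Norms

General convex sets need not have large round sections, so they require a different argument.

**Theorem** 3: *For every $\alpha<1$ there is $\varepsilon>0$ such that, for all large $D$, some $f\in\mathcal F_D$ has MSE at least $\varepsilon$ for every local metric, every kernel and every $N\le\exp(D^\alpha)$.*

The target is built from layers of quadratic features. Fix $j\ge1$ with $1-\frac2{2j+3}>\alpha$, and put
$$\theta=D^{-2/(2j+3)},\qquad p_l=\lfloor2^{-j}D\theta^l\rfloor,\qquad n_l=2^{j-l}p_l\qquad(0\le l\le j).$$
Then $n_l\asymp\theta n_{l-1}$ and $n_j\asymp\theta^{-3/2}$. We view $\mathbb R^{n_l}$ as $2^{j-l}$ blocks of size $p_l$.

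For large $p$ and $p'\le p$, there are Frobenius-orthonormal $p\times p$ matrices $T_1,\dots,T_{p'}$ with $\|\sum g_aT_a\|_{\rm op}\le C|g|/\sqrt p$ for all $g$. Indeed, independent $\mathcal N(0,p^{-2})$ entries satisfy this bound with high probability by a net argument. Their Gram matrix is close to the identity, so we can orthonormalize.

Layer $l$ pairs up the blocks and sends each pair $(u,v)$ to $(u^\top T_av)_{a\le p_l}$. With $n=n_{l-1}$ and $r=n_l$, it is a map $q:\mathbb R^n\to\mathbb R^r$ with $q_a(x)=\frac12x^\top Q_ax$ and symmetric $Q_a$. Writing $Q_g=\sum g_aQ_a$, we have

$$\|Q_g\|_{\rm op}\le\frac{C|g|}{\sqrt n},\qquad\operatorname{tr}(Q_aQ_b)=2\delta_{ab},\qquad\operatorname{tr}Q_a=\operatorname{tr}(Q_aQ_bQ_c)=0.\tag{3}$$

The odd traces vanish because changing the sign of the second block in every pair negates every $Q_a$.

Call a density $e^{-V}$ on $\mathbb R^n$ *admissible* if $V$ is $C^2$, if $(1-\theta')I\preceq\nabla^2V\preceq CI$ for some $0\le\theta'\lesssim\theta$, and if its mean has squared length $\lesssim\theta n$. Appendix A proves that a noisy layer preserves this property, although the dimension drops by a factor $\theta$.

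**Lemma** 4: *Fix $\rho,\sigma>0$ with $\rho^2+\sigma^2=1$, and let $q:\mathbb R^n\to\mathbb R^r$ be one of these layers. Suppose that $X$ has an admissible law and $\mathbb P(|X|\ge\sqrt n-\log D)\ge1/4$. Then the law of $\rho q(X)+\sigma G$ is within total variation $o(1)$ of an admissible law on $\mathbb R^r$.*

**Proof of Theorem 3**: Let $(\rho,\sigma)=(\cos\phi,\sin\phi)$. With a fresh Gaussian vector at each layer, define
$$U_0=\rho\,x_{1:n_0}+\sigma G_0,\qquad U_l=\rho\,q(U_{l-1})+\sigma G_l,\qquad S_\phi=\frac{|U_j|^2-n_j}{\sqrt{n_j}}.$$

*The chain under $\gamma$.* By induction, the blocks of $U_l$ are independent and centered, with identity covariance. So $\mathbb E|U_l|^2=n_l$. The Jacobian of $U_l$ in all its Gaussian inputs has norm at most $C\prod_{i<l}(1+|U_i|/\sqrt{n_i})$. Now (F1) and (F2) give $\operatorname{Var}|U_l|^2\le Cn_l$, uniformly in $\phi\in\mathbb R$.

It follows that the event
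$$E=\{|U_l|\ge\sqrt{n_l}-\log D\text{ for all }l<j\}$$
has probability $1-o(1)$. It also follows that $\phi\mapsto S_\phi$ is a bounded $L^2$-valued trigonometric polynomial of bounded degree. Hence $\|S_\phi-S_0\|_2\le C|\phi|$.

At $\phi=0$, condition on all input blocks but one. Then $U_j$ is a centered Gaussian vector whose covariance $\Sigma$ satisfies $\mathbb E\operatorname{tr}\Sigma=n_j$. Thus $\operatorname{Var}|U_j|^2\ge2\,\mathbb E\operatorname{tr}\Sigma^2\ge2n_j$. So $S_0$ has mean zero, variance at least two, and bounded fourth moment. Therefore $\mathbb P(S_0\ge2c)\ge2c$ for some $c\in(0,1)$ depending only on $j$.

Define $b$ by $1-3b=5/(5+c^2/4)$, and let
$$F(x)=\mathbb P(E\text{ and }S_\phi\ge c\mid x).$$
Fix $\phi>0$ so small that $\mathbb E[(1-F)\mathbf 1\{S_0\ge2c\}]\le bc$ for large $D$. Markov's inequality gives $\gamma(F\ge1-b)\ge c$. The noise $G_0$ makes $F$ Lipschitz with constant $1/\sigma$, so $f=\sigma F$ belongs to $\mathcal F_D$.

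*The chain on a convex set.* Let $B$ be convex with $\gamma(B)\ge e^{-\theta D}$. Suppose that $\mathbb E_{\gamma_B}F>1-2b$, and start the chain from $x\sim\gamma_B$.

The law $e^{-V}$ of $U_0$ has $\nabla^2V=\sigma^{-2}I-\rho^2\sigma^{-4}\operatorname{Cov}(x_{1:n_0}\mid U_0)$. By (F1), this lies between $I$ and $\sigma^{-2}I$, and $|\mathbb EU_0|^2\le2\theta D$. So this law is admissible. Since $E$ has probability at least $1/2$, Lemma 4 applies $j$ times. The law of $U_j$ is thus within $o(1)$ of an admissible law.

Under that admissible law, (F1) gives $\operatorname{Var}S_\phi\le5$ and $\mathbb ES_\phi\lesssim\theta\sqrt{n_j}\asymp\theta^{1/4}$. Cantelli's inequality yields $\mathbb P(S_\phi\ge c)\le1-3b+o(1)$, a contradiction.

Hence $\mathbb E_{\gamma_B}f\le\sigma(1-2b)$ for all such $B$. Since $D^\alpha=o(\theta D)$, Proposition 1 gives a bias of size at least $\sigma b/2$ on $\{F\ge1-b\}$. ∎

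## 4 A Metric with Subexponential Sample Size

### 4.1 Nadaraya-Watson Regression for Lipschitz Targets

**Theorem** 5: *Let $0<\varepsilon\le1$ and $D\ge D_0(\varepsilon)$. For every $f\in\mathcal F_D$ there is a local metric with which the window kernel has MSE at most $\varepsilon$ whenever*
$$N\ge\exp\big(D^{1-\varepsilon^2/50}\big).$$
*Such a metric can be constructed without knowing $f$, from an independent sample of size $D^{\lceil4/\varepsilon\rceil+1}$.*

The metric comes from a generative model for an artificial observation $o$ of the input. A *channel* is a strictly positive conditional density $w(o|x)$. We measure it in two ways.

- Its *defect* is at most $\kappa$ if $-\log w(o|x)+\frac\kappa2|x|^2$ is convex in $x$ for every $o$.
- Its *slope* is at most $\Lambda$ if $\log w(o|x)$ is $\Lambda$-Lipschitz in $x$ for every $o$.

If several channels are applied to one input, their defects add and their slopes add. This remains true when each channel is chosen using the earlier outputs.

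For a fixed integer $k\ge1$, put $\theta=D^{-1/(2k^2)}$ in this section. The theorem follows from two propositions. The first reveals a polynomial through a nearly log-concave channel. The second turns a posterior of that channel into the unit ball of a norm.

**Proposition** 6: *Fix $k$ and $\eta>0$. For large $D$, every polynomial $P$ of degree at most $k$ with $\|P\|_2\le1$ has a channel of defect at most $\theta$ and slope $\lesssim\theta\sqrt D$, whose output gives an estimate of $P(x)$ with $L^2$ error at most $\eta$ for $x\sim\gamma$.*

**Proposition** 7: *Let $w=w(o|\cdot)$ have defect at most $\theta$ and slope $\Lambda=o(\sqrt{\theta D})$. Let $|x|\ge\sqrt D/2$, $e=x/|x|$ and $s=(1+o(1))\sqrt{\theta D}$. Let $z\in e^\perp$ have the law*
$$\nu(dz)\propto w(se+z)\exp\Big(-\frac{|z|^2}{2(1-\theta)}\Big)dz.\tag{4}$$
*Then there is a convex body $B$, symmetric about $x$, with $\gamma(B)\ge e^{-(1/2+o(1))\theta D}$. A sample from $\gamma_B$ can be coupled with $z$ so that its distance from $se+z$ tends to zero in probability.*

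**Proof of Theorem 5**: Let $k=\lceil4/\varepsilon\rceil$, so that $\theta D\le D^{1-\varepsilon^2/50}$. The Hermite truncation of $f$ at degree $k$ has squared error at most $\mathbb E|\nabla f|^2/(k+1)\le1/(k+1)$.

If $f$ is unknown, estimate each of the at most $(D+1)^k$ Hermite coefficients by its sample mean. The total variance is at most $2(D+1)^k/D^{k+1}=o(1)$. Project the result onto the unit ball of $L^2$. In either case we obtain $P$ with $\mathbb E\|f-P\|_2^2\le1/(k+1)+o(1)$. We condition on $P$. All error terms below are uniform in $P$ and $f$.

Take the channel of Proposition 6. Let $a=a(o)$ be its estimate, clipped to $[-1,1]$ and rounded to a fixed grid of mesh $\eta$. It estimates $f$ with $L^2$ error at most $\beta=\|f-P\|_2+2\eta$. Let $\mu$ be the joint law
$$x'\sim\gamma,\qquad o\sim w(\cdot|x'),\qquad x=\sqrt\theta\,x'+\sqrt{1-\theta}\,G,$$
and put $s=\langle x',x\rangle/|x|$. Given $(x,o,s)$, we have $x'=se+z$ with $z$ distributed as in Eq. (4). Also $s=\sqrt\theta|x|+O_{\mathbb P}(1)$. So the hypotheses of Proposition 7 hold with $\mu$-probability $1-o(1)$.

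The metric at a query $x$ is defined in three steps.

1. Run the channel on $x$, obtaining a grid value $v$.
2. Draw $(x',o)$ from $\mu$ conditioned on $x$ and on $a(o)=v$.
3. Use $B-x$ as the unit ball, with $B$ from Proposition 7. If its hypotheses fail, use the Euclidean norm.

Let $\mu'$ be the resulting law of $(x,x',o)$ for $x\sim\gamma$. Let $p_v(x)$ be the probability of $v$ in step 1. On $\{a=v\}$, we have $d\mu'/d\mu=p_v(x)/\mu(a=v|x)$. This depends only on $(x,o)$, so Eq. (4) still gives the conditional law of $x'$. By step 1, $\mathbb E_{\mu'}(f(x)-a)^2\le\beta^2$, and $a$ has the same law under $\mu$ and $\mu'$.

Under $\mu$, the Gaussian vectors $x$ and $x'$ have correlation $\sqrt\theta$. Hence $\operatorname{Var}\mathbb E[g(x')|x]\le\theta\operatorname{Var}g$ for every $g$. Apply this to $g=p_v$ and to $g=(f-v)^2p_v$. For fixed $\omega>0$ and each $v$ with $\mu(a=v)\ge\omega$, we get
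$$\mu(a=v|x)=\mu(a=v)+o_{\mathbb P}(1),$$
$$\mathbb E_\mu[(f(x')-v)^2\mid x,a=v]=\mathbb E_\mu[(f(x')-v)^2\mid a=v]+o_{\mathbb P}(1).$$
The other grid values have total probability $O(\omega)$, and $\omega$ is arbitrary.

The first relation shows that events of $\mu$-probability $o(1)$ also have $\mu'$-probability $o(1)$. The second gives $\mathbb E_{\mu'}(f(x')-a)^2\le\beta^2+o(1)$. Since $f$ is bounded and Lipschitz, Proposition 7 now yields

$$\mathbb E\int\big(f(u)-f(x)\big)^2\,d\gamma_B(u)\le4\beta^2+o(1).\tag{5}$$

Given $x$ and $B$, let $n_B$ count the samples in $B$. The conditional MSE is at most the integral in Eq. (5) plus $\mathbb E[2/(1+n_B)]\le\min\{2,2/(N\gamma(B))\}$. For $N\ge e^{\theta D}$, the latter term has expectation $o(1)$. Finally, $4/(k+1)<\varepsilon$, so a small enough $\eta$ completes the proof. ∎

**Proof of Proposition 7**: Write $\nu=e^{-\Psi}\gamma/\mathcal Z$ on $e^\perp$, where
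$$\Psi(z)=-\log w(se+z)+\frac{\theta|z|^2}{2(1-\theta)}+\text{const},\qquad\mathbb E_\nu\Psi=0.$$
The function $\Psi$ is convex and coercive, and $|\nabla\Psi|\le\Lambda+2\theta|z|$. Integration by parts gives $D-1\ge\mathbb E|z|^2-\Lambda\mathbb E|z|$, so $\mathbb E|z|^2\le2D$. Thus $\mathbb E_\nu|\nabla\Psi|^2=o(s^2)$. By (F1),
$$\mathbb E_\nu\Psi^2=o(s^2),\qquad-\log\mathcal Z=\mathrm{KL}(\nu\|\gamma)=o(s^2).$$

Let $\bar\Phi$ be the standard normal tail, and let $H=-(\log\bar\Phi)'(s)\ge s$. Since $-1\le(\log\bar\Phi)''\le0$, every real $u$ satisfies
$$e^{-u-u^2/(2H^2)}\le\bar\Phi(s+u/H)/\bar\Phi(s)\le e^{-u}.$$

Consider the convex set $B_0=\{te+z:t\ge s+\Psi(z)/H\}$. Take $u=\Psi(z)$ in the last display. It shows that $\gamma(B_0)=(1-o(1))\bar\Phi(s)\mathcal Z$, and that the $z$-marginal of $\gamma_{B_0}$ is within total variation $o(1)$ of $\nu$. The threshold for $t$ is $s+o_{\mathbb P}(1)$, and the Gaussian overshoot above it is $O_{\mathbb P}(1/s)$. So $B_0$ has the required measure and coupling.

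Now let $B=B_0\cap(2x-B_0)$, which is compact, convex and symmetric about $x$. A point $te+z\in B_0$ belongs to $B$ if $2|x|-t\ge s+\Psi(-z)/H$. Because $\Psi(-z)\le\Psi(z)+2\Lambda|z|$, the right side is $o_{\mathbb P}(\sqrt D)$. The left side is at least $(1-o_{\mathbb P}(1))\sqrt D$. Hence $\gamma_{B_0}(B)\to1$. ∎

### 4.2 Generative Model for the Metric

It remains to build the channel. Let $T(x_1,\dots,x_d)$ be a multilinear form in independent standard Gaussian vectors in $\mathbb R^D$, so that $\|T\|_2=\|T\|_F$. Each split of its slots into two nonempty sets gives a matrix, called a *flattening*.

We will remove the large singular values of the flattenings, as in the polynomial decompositions of De and Servedio [11]; see also [14]. The remainder is handled by the following lemma, proved in Appendix B. Its Hessian bound holds everywhere, which is what convexity requires.

**Lemma** 8: *Fix $d\ge2$ and $\tau\in(0,1)$. Let $\|T\|_F\le1$ and $0<\delta\le1$. Suppose that each flattening is within Frobenius distance $\tau$ of a matrix of operator norm at most $\delta$. For $D\ge D_0(d,\tau)$, there is a function $g$ with*
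$$\|g-T\|_2\le C_d\tau,\qquad\operatorname{Lip}(\nabla g)\lesssim\delta,\qquad\operatorname{Lip}(g)\lesssim1+\delta\sqrt D .$$

**Proof of Proposition 6**: We first prove a claim by induction on $d$. For any fixed accuracy and all $\kappa\in(0,1]$, every $d$-linear form with $\|T\|_F\le1$ can be estimated to that accuracy through a channel with

$$\text{defect}\le\kappa,\qquad\text{slope}\lesssim\kappa^{1-d^2}+\kappa\sqrt D.\tag{6}$$

The basic channel observes a function $g$ with Laplace noise of scale $\tau$. Its negative log density is $|o-g(x)|/\tau$ plus a constant. This is a maximum of two smooth functions, so the defect is at most $\operatorname{Lip}(\nabla g)/\tau$. The slope is at most $\operatorname{Lip}(g)/\tau$. Taking $g=T$ settles $d=1$.

*Peeling.* Let $d\ge2$, fix a small $\tau$, and put $\delta=\kappa/(C\log^CD)$ with $C$ large. Suppose that in some flattening, the part with singular values above $\delta$ has Frobenius norm above $\tau$. Subtract that part, call it a *head*, and repeat.

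Each step lowers the squared norm by more than $\tau^2$, so there are at most $\tau^{-2}$ heads. Lemma 8 applies to the remainder. The basic channel then estimates the remainder within $C_d\tau$, with defect at most $\kappa/2$ and slope $\lesssim1+\kappa\sqrt D$.

*Estimating a head.* By the singular value decomposition, a head has the form
$$\sum_{i\le\delta^{-2}}a_i(x_I)\,b_i(x_J),\qquad|I|\le d/2,$$
where $I$ and $J$ split the slots. The $a_i$ are orthonormal, the $b_i$ are orthogonal, and $\sum\|b_i\|_F^2\le1$.

First estimate every $a_i(x_I)$ by induction, with accuracy $\tau^3$ and defect $\kappa\tau^2\delta^2/4$. The vector $x_J$ is independent of $x_I$ and of the estimates $\widehat a_i$. Orthogonality of the $b_i$ therefore gives $\|\sum(a_i-\widehat a_i)b_i\|_2\le\tau^3$.

Given these outputs, $b=\sum\widehat a_ib_i$ is a *single* known form in $x_J$, and $\mathbb E\|b\|_F^2\le4$. Round its direction to a finite $\tau^3$-net. Estimate the rounded form by induction, with accuracy $\tau^3$ and defect $\kappa\tau^2/4$, and multiply by $\|b\|_F$. The head is now estimated within $5\tau^3$.

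*Totals.* Over all heads and the remainder, the error is at most $C_d\tau$ and the defect is at most $\kappa$. The forms $a_i$ contribute slope
$$\lesssim\delta^{-2}\Big((\kappa\delta^2)^{1-d^2/4}+\kappa\delta^2\sqrt D\Big)\lesssim\kappa^{1-3d^2/4}+\kappa\sqrt D.$$
The boundedly many forms $b$ have degree below $d$. This proves Eq. (6).

*General polynomials.* Write $x=n^{-1/2}\sum_{i\le n}x^{(i)}$ with independent Gaussian blocks and a large fixed $n$. Suppose the degree-$d$ Hermite component of $P$ has symmetric tensor $T_d$. In the new variables it has tensor $T_d\otimes u^{\otimes d}$, where $u=n^{-1/2}(1,\dots,1)$. Entries with a repeated block index carry at most a fraction $d^2/n$ of the squared norm.

So $P$ is within $k/\sqrt n$ in $L^2$ of a constant plus boundedly many multilinear forms of norm at most one. Apply Eq. (6) to each, with $\kappa$ a small constant multiple of $\theta$. The total defect is at most $\theta$. The total slope is $\lesssim\theta^{1-k^2}+\theta\sqrt D=2\theta\sqrt D$.

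Finally, the blocks are an orthogonal image of $(x,\zeta)$, where $\zeta$ is Gaussian and independent of $x$. Put $w(o|x)=\int w(o|x,\zeta)\,d\gamma(\zeta)$. Averaging preserves the slope bound. It preserves the defect bound by (F1), because $w(o|x,\zeta)e^{-\theta|x|^2/2-|\zeta|^2/2}$ is log-concave. ∎

### 4.3 What the Metric Does

The ball in Proposition 7 is centered at the query, but it meets the data mainly along one curved face. That face is the graph of the convex function $s+\Psi/H$. The global model determines its shape, and the query selects which level of the target it collects. In an ellipsoid this face is a quadric, and the proof of Theorem 2 shows that an ellipsoid of measure at least $e^{-D/64}$ cannot hold even four block norms fixed.

The mechanism differs from that of [17], where positive and negative deviations cancel. By Eq. (5), the target is nearly constant in mean square on our balls. In geometric terms, a bounded Lipschitz function on Gaussian space stays near each of its typical values on a convex body whose measure is only subexponentially small.

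## 5 Conclusions

For Gaussian inputs, bounded Lipschitz targets and metrics independent of the averaged sample, local Mahalanobis metrics leave the exponential curse of dimensionality in place. General local norms remove it at every fixed accuracy, but no exponent below one works for all accuracies.

These results describe what a metric can achieve, and we do not offer the construction as a practical algorithm. The pilot polynomial in Theorem 5 already predicts well from polynomially many samples. Theorem 3 therefore shows that the obstacle lies in averaging over convex neighborhoods, even when the best neighborhoods are known. We have not determined how fast the best exponent tends to one as $\varepsilon\to0$. Our upper bound is proved only for the window kernel.

## Appendix A: Quadratic Layers Preserve Admissibility

We prove Lemma 4. The variational formula in Step 3 is of the type introduced by Ball, Barthe and Naor [5]. Its use on quadratic forms follows an idea of Cordero-Erausquin, Fradelizi and Maurey [10]. Throughout, $r\asymp\theta n$ and $n\ge c\theta^{-5/2}$. The Jacobian $J$ of $q$ satisfies $J^\top g=Q_gx$, so $\|J\|_{\rm op}\le C|x|/\sqrt n$.

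**Step 1: moments of the input.** Let $\nu=e^{-V}$ be the law of $X$, with covariance $\Sigma$. By (F1), $\Sigma\preceq I/(1-\theta')$ and $\operatorname{Var}|X|\le2$. The hypothesis on $|X|$ then gives $\mathbb E|X|\ge\sqrt n-\log D-3$. Therefore $n-\operatorname{tr}\Sigma\lesssim\theta n$, and $\mathbb EXX^\top-I$ has nuclear norm $\lesssim\theta n$. From Eq. (3) and (F1),

$$|\mathbb Eq(X)|^2\lesssim\theta^2n\asymp\theta r,\qquad\mathbb E|q(X)|^2\le Cr,\qquad\operatorname{Var}|q(X)|\le C.\tag{7}$$

The function $V_0=V-(1-\theta')|x|^2/2$ is convex with Lipschitz gradient. So
$$|\nabla V_0(x)-\nabla V_0(x')|^2\le C\langle\nabla V_0(x)-\nabla V_0(x'),x-x'\rangle.$$
Average over two independent samples and integrate by parts:
$$\mathbb E|\nabla V_0-\mathbb E\nabla V_0|^2\le C\big(n-(1-\theta')\operatorname{tr}\Sigma\big)\lesssim\theta n.$$
Since $\mathbb E\nabla V_0=-(1-\theta')\mathbb EX$, we obtain $\mathbb E|\nabla V(X)-X|^2\lesssim\theta n$.

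**Step 2: posteriors.** Let $R=\sqrt r\log D$. Choose a smooth convex radial function $\ell$ equal to $|u|^2/(2\sigma^2)$ on $|u|\le R$, with $\nabla^2\ell\preceq\sigma^{-2}I$ and $|\nabla\ell|\le2R/\sigma^2$. Outside that ball, $\ell(u)\ge R|u|/(2\sigma^2)$. So noise with density proportional to $e^{-\ell}$ has second moment $O(r)$ and negligible total variation distance from $\sigma G$. We use this noise instead, and write $e^{-\bar V}$ for the density of the output.

Given the output $y$, the input has potential $V_y(x)=V(x)+\ell(y-\rho q(x))$. Write $\nu_y$ and $\mathbb E_y$ for this posterior. Derivatives of $\ell$ are evaluated at $y-\rho q(x)$. With $\Gamma=\rho Q_{\nabla\ell}$,
$$\nabla V_y=\nabla V-\Gamma x,\qquad\nabla^2V_y=\nabla^2V+\rho^2J^\top\nabla^2\ell\,J-\Gamma,\qquad\|\Gamma\|_{\rm op}\lesssim\sqrt\theta .$$
In particular, $\nabla^2V_y\succeq I/2$.

By (F1) for $\nu$, we have $W_2(\nu_y,\nu)^2\le4\mathbb E_y|\Gamma x|^2\lesssim\theta\,\mathbb E_y|x|^2$. Hence $\mathbb E_y|x|^2\le Cn$ and $W_2(\nu_y,\nu)^2\lesssim\theta n$. Since $\nabla V-x$ is Lipschitz, Step 1 gives, for every $y$,

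$$\mathbb E_y|b|^2\lesssim\theta n,\qquad\text{where }b=\nabla V_y-x.\tag{8}$$

Differentiation gives $\nabla^2\bar V(y)=\mathbb E_y\nabla^2\ell-\operatorname{Cov}_y(\nabla\ell)$. By (F1), this lies between $-CI$ and $\sigma^{-2}I$ for all $y$.

Now assume $|y|\le R/2$, and let $\mathcal O=\{|y-\rho q(x)|>R\}$. Jensen's inequality for the normalizing constant and Eq. (7) give
$$\nu_y(\mathcal O)\le\exp\Big(-\frac{R^2-\mathbb E|y-\rho q(X)|^2}{2\sigma^2}\Big)\le e^{-R^2/4},$$
which is negligible.

**Step 3: a variational formula.** Let $L=-\Delta+\nabla V_y\cdot\nabla$. The functions $Lu$ with $u\in C_c^\infty$ are dense among the centered functions in $L^2(\nu_y)$ [10]. Bochner's identity therefore gives
$$\operatorname{Var}_yg=\sup_{W=\nabla u}\mathbb E_y\big[2\langle\nabla g,W\rangle-\|\nabla W\|_F^2-W^\top\nabla^2V_yW\big].$$
Take $g=-\langle e,\nabla\ell\rangle$ for a unit vector $e$, and write $a=e-\rho JW$. Then

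$$e^\top\nabla^2\bar V(y)e=\inf_W\mathbb E_y\big[a^\top\nabla^2\ell\,a+\|\nabla W\|_F^2+W^\top(\nabla^2V-\Gamma)W\big].\tag{9}$$

Off $\mathcal O$, the first term is at least $2\langle e,a\rangle-\sigma^2=2-\sigma^2-2\rho\langle Q_ex,W\rangle$. On $\mathcal O$ it is nonnegative. For the second term, $\|Q_e\|_F^2=2$ and integration by parts give
$$\mathbb E_y\|\nabla W\|_F^2\ge\rho\,\mathbb E_y\langle\nabla W,Q_e\rangle-\tfrac{\rho^2}2=\rho\,\mathbb E_y\langle W,Q_e(x+b)\rangle-\tfrac{\rho^2}2 .$$

Put $W_*=\rho Q_ex/2$, $\Gamma'=\Gamma+\theta'I$ and $\zeta=\rho Q_eb+2\rho\mathbf 1_{\mathcal O}Q_ex$. Up to a negligible error, the expectation in Eq. (9) is at least
$$2-\sigma^2-\tfrac{\rho^2}2+\mathbb E_y\big[|W-W_*|^2-|W_*|^2-W^\top\Gamma'W+\langle W,\zeta\rangle\big].$$

Expand around $W_*$. As $\|\Gamma'\|_{\rm op}\le1/2$, the terms containing $W-W_*$ sum to at least $-\frac12|\zeta-2\Gamma'W_*|^2$. By Eq. (8), $\mathbb E_y|\zeta-2\Gamma'W_*|^2\lesssim\theta$.

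Let $\chi=2-\mathbb E_y|Q_ex|^2$. Integration by parts shows that $\mathbb E_y\langle Q_ex,Q_eb\rangle=\chi$. Collecting terms and using $\rho^2+\sigma^2=1$,

$$e^\top\nabla^2\bar V(y)e\ge1+\tfrac34\rho^2\chi-\mathbb E_y[W_*^\top\Gamma W_*]-\theta'',\qquad\theta''\lesssim\theta.\tag{10}$$

**Step 4: cancellation of the first-order terms.** Crude bounds on the two middle terms of Eq. (10) have order $\sqrt\theta$. The vanishing triple traces in Eq. (3) improve both to $\theta$.

By (F1), $\operatorname{Cov}_y(x)\preceq\mathbb E_y(I-\Gamma')^{-1}\preceq(1+\theta''')I+\mathbb E_y\Gamma$, with $\theta'''\lesssim\theta$. We have $\operatorname{tr}(Q_e^2\Gamma)=0$ and $|\mathbb E_yx|^2=|\mathbb E_yb|^2\lesssim\theta n$. Therefore $-\chi\lesssim\theta$.

Next, $W_*^\top\Gamma W_*=\frac{\rho^3}4\langle\nabla\ell,t\rangle$, where $t_a=x^\top Q_eQ_aQ_ex$. For a unit vector $g$, the matrix $Q_eQ_gQ_e$ has trace zero and norm at most $Cn^{-3/2}$. Integration by parts gives
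$$|\mathbb E_yt|\le Cn^{-3/2}\,\mathbb E_y|x||b|\lesssim\sqrt{\theta/n}.$$
Also $\sum_a\operatorname{Var}_yt_a\le Cr/n^2\asymp\theta/n$ by (F1). Since $|\nabla\ell|\lesssim\sqrt r$, we conclude that $|\mathbb E_yW_*^\top\Gamma W_*|\lesssim\sqrt{r\theta/n}\asymp\theta$.

Thus $\nabla^2\bar V\succeq(1-\theta_1)I$ on $|y|\le R/2$, with $\theta_1\lesssim\theta$.

**Step 5: the tail.** Add to $\bar V$ a smooth convex radial function with bounded Hessian. Choose it to vanish on $|y|\le R/4$ and to have Hessian at least $(C+1)I$ on $|y|\ge R/2$, with $C$ from the global bound in Step 2. The Hessian conditions for admissibility now hold everywhere.

By Eq. (7), the output has length above $R/4$ with probability $O(1/r)$. So this change moves the law by $O(1/r)$ in total variation. By the Cauchy-Schwarz inequality, it moves the mean by $O(1)$. Since $\theta r\ge1$, Eq. (7) gives the required bound on the mean. ∎

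## Appendix B: Approximation with a Uniformly Small Hessian

Lemma 8 is a Lusin-type statement. Lipschitz approximation of this kind in Gaussian space was developed in [2]. Here we need control of a Hessian in operator norm, even when its Frobenius norm is much larger.

Define $\mathcal SM(z)=\mathbb EM((z+Z)/\sqrt2)$. This operator is a contraction on $L^2(\gamma)$, and it multiplies $i$-linear forms by $2^{-i/2}$.

**Lemma** 9: *Let $M$ be a matrix-valued function, with all dimensions polynomial in $D$. Suppose that $\|M(z)\|_{\rm op}\le1$ and $\|M(z)-M(z')\|_F\le|z-z'|$ everywhere. For each $z$, outside an event of uniformly negligible probability over $G$,*
$$\big|(\mathcal SM(z+h)-\mathcal SM(z))G\big|\le C(\log D)^2|h|\quad\text{for all }h.$$

**Proof of Lemma 8**: Let $F_i=T(x_1,\dots,x_i,\cdot)$, a tensor in the remaining slots. For $1\le i<d$, view $F_{i-1}$ as a matrix, so that $F_i=F_{i-1}x_i$. Let $t_\delta(M)$ be the Frobenius distance from $M$ to the operator-norm ball of radius $\delta$.

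*Step 1: clipping costs little.* This step adapts the usual iteration of the matrix Khintchine inequality; see [6]. Given matrices $M_1,\dots,M_D$, let $M_{\rm row}$ and $M_{\rm col}$ be their horizontal and vertical concatenations. Let $\Pi$ project onto the left singular vectors of $M_{\rm row}$ with singular value above $2\delta$. Define $\Pi'$ likewise from the right singular vectors of $M_{\rm col}$.

Put $M_a'=(I-\Pi)M_a(I-\Pi')$. Both concatenations of the $M_a'$ have norm at most $2\delta$, and
$$\sum_a\|M_a-M_a'\|_F^2\le4t_\delta(M_{\rm row})^2+4t_\delta(M_{\rm col})^2 .$$
Applying (F3) to the $M_a'$ gives
$$\mathbb E\,t_{2\delta\log D}\Big(\sum_aG_aM_a\Big)^2\le8t_\delta(M_{\rm row})^2+8t_\delta(M_{\rm col})^2+o(1).$$
Use this conditionally to remove $x_{i-1},\dots,x_1$ in turn. The matrices left at the end are flattenings of $T$. So $\|t_{\delta'}(F_{i-1})\|_2\le C_d\tau$ for some $\delta'\lesssim\delta$.

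*Step 2: Lipschitz approximations.* For $0\le i<d$, we construct $\widetilde F_i$ with
$$\operatorname{Lip}(\widetilde F_i)\lesssim\delta,\qquad\|\widetilde F_i-F_i\|_2\le C_d\tau,$$
where tensors carry the Frobenius norm. Start with the constant $\widetilde F_0=T$.

Given $\widetilde F_{i-1}$, let $M$ be its projection onto the operator-norm ball of radius $\delta'$. Projection onto a convex set is a contraction. So $\operatorname{Lip}(M)\lesssim\delta$, and Step 1 gives $\|M-F_{i-1}\|_2\le C_d\tau$. With $z=(x_1,\dots,x_{i-1})$, the map
$$F'(z,x_i)=2^{(i-1)/2}\,\mathcal SM(z)\,x_i$$
is within $C_d\tau$ of $F_i$ in $L^2$.

Apply Lemma 9 with $G=x_i$, and use $\|\mathcal SM\|_{\rm op}\le\delta'$. We obtain a set $\Omega$ with negligible complement such that $|F'(u')-F'(u)|\lesssim\delta|u'-u|$ for $u\in\Omega$ and all $u'$. Let $\widetilde F_i$ extend $F'|_\Omega$ by (F4). Then $|\widetilde F_i-F'|\lesssim\delta\operatorname{dist}(\cdot,\Omega)$. Every fixed moment of this distance is negligible, which completes the induction.

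*Step 3: the last slot.* Let $\widetilde F=\widetilde F_{d-1}$, which takes values in $\mathbb R^D$. Define
$$\bar F=2^{d-1}\mathcal S^2\widetilde F,\qquad g_0(z,x_d)=\langle\bar F(z),x_d\rangle.$$
Then $\|g_0-T\|_2\le C_d\tau$.

The matrix $M=(\nabla\mathcal S\widetilde F)^\top$ has operator norm $\lesssim\delta$. We have $\nabla\mathcal S\widetilde F(z)=\mathbb E[\widetilde F((z+Z)/\sqrt2)Z^\top]$. By Bessel's inequality, $M$ is therefore Lipschitz in Frobenius norm with constant $\lesssim\delta$.

Now $\nabla\bar F^\top$ is a constant multiple of $\mathcal SM$, and $\nabla g_0=(\nabla\bar F^\top x_d,\bar F)$. Lemma 9 gives a set $\Omega$ with negligible complement such that
$$|\nabla g_0(u')-\nabla g_0(u)|\lesssim\delta|u'-u|\qquad\text{for }u\in\Omega\text{ and all }u'.$$
Integrating along segments verifies the conditions of (F4) on $\Omega$. The extension $g$ has $\operatorname{Lip}(\nabla g)\lesssim\delta$. Also $|g-g_0|\lesssim\delta\operatorname{dist}(\cdot,\Omega)^2$, which is negligible in $L^2$.

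*Step 4: the slope.* Gaussian integration by parts gives $|\mathbb E\nabla g|\le\|g\|_2\le C$. So $|\nabla g(0)|\lesssim1+\delta\sqrt D$. Keep the affine part of $g$ at the origin. Multiply the rest by a fixed smooth cutoff in $|u|/\sqrt{dD}$, equal to one on $[0,2]$ and zero beyond $4$. This changes $g$ negligibly in $L^2$, keeps $\operatorname{Lip}(\nabla g)\lesssim\delta$, and gives $\operatorname{Lip}(g)\lesssim1+\delta\sqrt D$. ∎

**Proof of Lemma 9**: We combine the Maurey-Pisier rotation [18] with a PAC-Bayes change of measure, which was applied to random tensors in [1].

Let $H(u)=\mathbb EM\big(z/\sqrt2+(u+Z)/2\big)$. Then $\mathcal SM(z+h)=\mathbb EH(\sqrt2h+Z)$. After rescaling $h$, it suffices to bound $\mathbb E[H(Z+h)-H(Z)]\,G$.

We have $\|H\|_{\rm op}\le1$ and $\|\partial_hH\|_F\le|h|$. Gaussian integration by parts and Bessel's inequality give, for unit vectors $v$,

$$\sum_i|\partial_iH\,v|^2\le1,\qquad\sum_i|\partial_iH^\top v|^2\le1.\tag{11}$$

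For $\omega=(Z,W)$, define
$$A_\omega(h)=\int_0^{\pi/2}\cos t\;\partial_hH(Z\cos t+W\sin t)\,dt.$$
Let $\pi_h$ be the law of $\omega$ when $W=Z'+h$. Differentiating $H$ along the path gives
$$H(W)-H(Z)=A_\omega(h)+\int_0^{\pi/2}\partial_{Z'\cos t-Z\sin t}H(Z\cos t+W\sin t)\,dt .$$

In the last integral, the direction is a standard Gaussian vector independent of the point. So the integral has mean zero, and Eq. (11) with (F3) bounds its operator norm. Therefore

$$\mathbb E_{\pi_h}A_\omega(h)=\mathbb E[H(Z+h)-H(Z)],\qquad\mathbb E_{\pi_h}\|A_\omega(h)\|_{\rm op}^2\le\min\{|h|^2,C\log D\}.\tag{12}$$

For fixed $\omega$, the linear map $h\mapsto A_\omega(h)G$ is a Gaussian matrix series. Its two variance matrices are at most $I$, because $\|A_\omega(h)\|_F\le|h|$ and $\sum_i|A_\omega(e_i)^\top v|^2\le1$. By (F3), its expected norm is at most $m=C\sqrt{\log D}$.

For integers $\lambda\ge1$, put
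$$\psi_{\omega,\lambda}(G)=\sup_{h\ne0}\frac{|A_\omega(h)G|}{|h|/\lambda+\|A_\omega(h)\|_{\rm op}}.$$
This function is 1-Lipschitz in $G$ and has mean at most $\lambda m$. Gaussian concentration gives $\mathbb E_G\exp\big((\psi_{\omega,\lambda}-\lambda m)_+^2/4\big)\le2$. By Markov's inequality and a union bound, outside a negligible event,
$$\mathbb E_{\omega\sim\pi_0}\exp\big((\psi_{\omega,\lambda}-\lambda m)_+^2/4\big)\le e^{\lambda^2\log^2D}\quad\text{for all }\lambda .$$

Fix such a $G$ and any $h\neq0$, and take $\lambda=\lceil|h|\rceil$. Since $\mathrm{KL}(\pi_h\|\pi_0)\le\lambda^2/2$, the Donsker-Varadhan inequality gives $\|\psi_{\omega,\lambda}\|_{L^2(\pi_h)}\le C\lambda\log D$.

By Eq. (12), the quantity $|h|/\lambda+\|A_\omega(h)\|_{\rm op}$ has $L^2(\pi_h)$ norm at most $C\sqrt{\log D}\,|h|/\lambda$. The Cauchy-Schwarz inequality now gives $|\mathbb E_{\pi_h}A_\omega(h)G|\le C(\log D)^{3/2}|h|$. ∎

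## References

[1] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.

[2] L. Ambrosio, E. Bruè, and D. Trevisan. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 2018.

[3] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018.

[4] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[5] K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 2003.

[6] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

[7] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proceedings of the National Academy of Sciences*, 1992.

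[8] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 1976.

[9] D. Conn and G. Li. An oracle property of the Nadaraya-Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics*, 2019.

[10] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 2004.

[11] A. De and R. A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *STOC*, 2014.

[12] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021. The decomposition of a measure into posteriors of a channel, used in Section 4, follows this viewpoint.

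[13] T. Hastie and R. Tibshirani. Discriminant adaptive nearest neighbor classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 1996.

[14] D. M. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543, 2012.

[15] A. Kokot, A. Hemmady, V. Thiyageswaran, and M. Meila. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.

[16] E. A. Nadaraya. On estimating regression. *Theory of Probability and Its Applications*, 1964.

[17] Y.-K. Noh, M. Sugiyama, K.-E. Kim, F. C. Park, and D. D. Lee. Generative local metric learning for kernel regression. In *Advances in Neural Information Processing Systems*, 2017.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

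[19] Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[21] G. S. Watson. Smooth regression analysis. *Sankhyā, Series A*, 1964.

[22] K. Q. Weinberger and G. Tesauro. Metric learning for kernel regression. In *AISTATS*, 2007.

[23] J. A. Zavatone-Veth and C. Pehlevan. Nadaraya-Watson kernel smoothing as a random energy model. arXiv:2408.03769, 2024.
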